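# Near G-optimal Tchakaloff designs without determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the theorem of Bos, Piazzon and Vianello that G-optimal designs on a polynomial mesh are near G-optimal on the underlying compact set. The Kiefer-Wolfowitz Equivalence Theorem is replaced by an induction on the number of points, whose step consists of the Cauchy-Schwarz inequality and one convex combination. No determinants, derivatives or duality theorems are needed. We also show that, for every polynomial mesh, optimizing on the mesh of degree $2mn$ gives G-efficiency $1-\mathcal{O}(1/m^2)$ for regression of degree $n$.

**2020 AMS subject classification:** 62K05, 41A17, 65D32.

**Keywords:** near G-optimal designs, polynomial meshes, Christoffel polynomial, dominating measures, Caratheodory-Tchakaloff compression.

## 1 Introduction

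The purpose of this note is to simplify the passage from polynomial meshes to near optimal regression designs, established by Bos, Piazzon and Vianello [1]. Let us first fix the notation.

Let $K\subset\mathbb{R}^d$ be a nonempty compact set. We write $\mathbb{P}_n^d(K)$ for the restrictions to $K$ of real polynomials of degree at most $n$, $N=N_n$ for the dimension of this space, and $\|f\|_Y$ for the sup-norm on $Y$. A *polynomial mesh* with constant $c$ is a sequence of finite sets $X_n\subset K$ satisfying

$$\|p\|_K\le c\,\|p\|_{X_n}\ ,\quad \forall p\in\mathbb{P}_n^d(K)\ , \tag{1}$$

cf. [2]. Taking $p=1$ shows that $c\ge1$. The usual requirement that $\mathrm{card}(X_n)$ grow algebraically will play no role here.

The main result of [1], its Proposition 1, says that a G-optimal design for degree $n$ on $X_{2mn}$ has G-efficiency at least $c^{-1/m}$ on $K$. Its proof has two parts. The easy one is to apply (1) to a power of a polynomial, and we keep it. The substantial one is that a finite set carries a design whose prediction variance is at most $N$ on that set. This is quoted in [1] from the Kiefer-Wolfowitz Equivalence Theorem [8].

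We know of three earlier routes to this bound.

* The classical route maximizes an auxiliary function, the Gram determinant. One checks that the maximizer is nonsingular, computes the first variation of the determinant under a rank-one perturbation, and expresses it through the prediction variance. See [9, Proposition 9] for a recent self-contained account, in a more general setting.
* The analysis in [4] averages the iterates of the multiplicative algorithm and uses the logarithmic convexity of the variance in the weights. It yields $(1+\varepsilon)N$, and the exact bound follows by a passage to the limit.
* In Banach space theory, one combines Pietsch's domination theorem [11], which rests on Hahn-Banach separation, with the value $\sqrt N$ of the 2-summing norm of the identity in dimension $N$ [6].

Lemma 1 below needs none of these tools. It takes a measure of least mass whose $L^2$-norm dominates point evaluations, and shows that any mass above $N$ could be reduced. The idea of a dominating measure is Pietsch's. The pattern of dropping a slack constraint and mixing in a solution of the smaller problem is familiar from Loomis's inductive proof of the minimax theorem [10]; see also the elementary intersection principles in [7]. We have not seen it applied to the Kiefer-Wolfowitz bound, and this application is the main contribution of the note.

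## 2 Near optimal designs by dominating measures

A *design* is a probability measure $\mu$ on $K$. We call it *nondegenerate* if $\int p^2\,d\mu>0$ for every nonzero $p\in\mathbb{P}_n^d(K)$. Its prediction variance, or *Christoffel polynomial*, is then

$$K_n^\mu(x,x)=\sum_{j=1}^N p_j^2(x)=\max_{0\ne p\in\mathbb{P}_n^d(K)}\frac{p^2(x)}{\int p^2\,d\mu}\ , \tag{2}$$

where $\{p_j\}$ is a $\mu$-orthonormal basis. The second equality is the Cauchy-Schwarz inequality, the maximum being attained at $p=\sum_j p_j(x)p_j$.

A nondegenerate design on a compact set $X\subseteq K$ is *G-optimal on $X$* if it minimizes $\max_{x\in X}K_n^\mu(x,x)$ among such designs. Since $\int K_n^\mu(x,x)\,d\mu=N$, each of them satisfies

$$\max_{x\in X}K_n^\mu(x,x)\ge N\ . \tag{3}$$

The ratio $N/\max_{x\in X}K_n^\mu(x,x)$ is the *G-efficiency on $X$*, written $\mathrm{G}_{\mathrm{eff}}(\mu)$ when $X=K$.

It is convenient to drop the normalization for a moment. We say that a nonnegative measure $\sigma$ on a finite set $X\subset K$ *dominates* $X$ if

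$$p^2(x)\le\int p^2\,d\sigma\ ,\quad\forall x\in X\ ,\ \ \forall p\in\mathbb{P}_n^d(K)\ , \tag{4}$$

and we denote its total mass by $|\sigma|$.

**Lemma 1** *Every finite set $X\subset K$ is dominated by a measure on $X$ of mass at most $N$.*

**Proof.** We use induction on $\mathrm{card}(X)$, the empty set being dominated by the zero measure. The measures dominating $X$ form a closed subset of $[0,\infty)^X$ containing the counting measure, so there is one of least mass, say $\sigma$. Suppose that $|\sigma|>N$.

By (4), the $L^2_\sigma$ inner product is positive definite on $\mathbb{P}_n^d(X)$. Let $\{p_j\}$ be an orthonormal basis of this space. Since $\int\sum_j p_j^2\,d\sigma\le N<|\sigma|$, there is $z\in X$ with $a=\sum_j p_j^2(z)<1$. By Cauchy-Schwarz,

$$p^2(z)\le a\int p^2\,d\sigma\ ,\quad\forall p\in\mathbb{P}_n^d(K)\ . \tag{5}$$

By induction, some $\tau$ with $|\tau|\le N$ dominates $X\setminus\{z\}$. Then

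$$a\,\sigma+(1-a)\,\tau$$

dominates $X$: at $z$ by (5), and at every other point because both $\sigma$ and $\tau$ satisfy (4) there. Its mass is smaller than $|\sigma|$, a contradiction. $\square$

We can now prove [1, Proposition 1], including the existence of the design that appears in it.

**Proposition 1** *Suppose that the compact set $K\subset\mathbb{R}^d$ has a polynomial mesh $\{X_n\}$ with constant $c$, and let $n,m\in\mathbb{N}$, $m\ge1$.*

*Then there is a G-optimal design for degree $n$ on $X_{2mn}$, and every such design $\nu$ satisfies*

$$\max_{x\in X_{2mn}}K_n^\nu(x,x)=N\ ,\qquad \max_{x\in K}K_n^\nu(x,x)\le c^{1/m}N\ . \tag{6}$$

**Proof.** Put $X=X_{2mn}$. Applying (1) to $p^{2m}$ gives

$$\|p\|_K^2\le c^{1/m}\,\|p\|_X^2\ ,\quad\forall p\in\mathbb{P}_n^d(K)\ . \tag{7}$$

Let $\sigma$ be given by Lemma 1. It is nonzero, by (4) with $p=1$, and the design $\nu=\sigma/|\sigma|$ satisfies

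$$\|p\|_X^2\le N\int p^2\,d\nu\ ,\quad\forall p\in\mathbb{P}_n^d(K)\ . \tag{8}$$

This design is nondegenerate by (7) and (8), and by (2) it attains the lower bound (3). Hence the G-optimal designs on $X$ are exactly the designs on $X$ that satisfy (8). For each of them, (7), (8) and (2) give (6). $\square$

Propositions 2 and 3 of [1] are the case $m=1$ of this statement for two particular families of meshes, obtained from the Dubiner distance and from mapped product grids. The construction of those meshes is a separate matter, which we neither use nor repeat. They serve in [1] to reduce the loss of G-efficiency from $\mathcal{O}(1/m)$ to $\mathcal{O}(1/m^2)$.

The quadratic rate in fact holds for every polynomial mesh. It suffices to replace the power in the proof of (7) by a Chebyshev polynomial. Such compositions are a standard device in this area; cf., e.g., [5, Section 5] and [12, Proposition 3.5].

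**Proposition 2** *Under the assumptions of Proposition 1, the constant $c^{1/m}$ in (6) and (7) can be replaced by*

$$\gamma_m=\cosh^2\left(\frac{\operatorname{arccosh}c}{2m}\right)\le c^{1/m}\ . \tag{9}$$

*In particular, every G-optimal design $\nu$ for degree $n$ on $X_{2mn}$ satisfies*

$$\mathrm{G}_{\mathrm{eff}}(\nu)\ge\frac1{\gamma_m}\ge1-\frac{(\operatorname{arccosh}c)^2}{4m^2}\ . \tag{10}$$

**Proof.** Let $p\in\mathbb{P}_n^d(K)$ with $\|p\|_{X_{2mn}}=1$, and write $\|p\|_K=\cosh s$ with $s\ge0$. The Chebyshev polynomial $T_{2m}$ is even and bounded by $1$ in absolute value on $[-1,1]$. Hence (1), applied to $T_{2m}\circ p$, gives

$$\cosh(2ms)=T_{2m}(\|p\|_K)\le\|T_{2m}\circ p\|_K\le c\ .$$

Thus $s\le u=\operatorname{arccosh}(c)/(2m)$. By homogeneity, (7) holds with the constant $\gamma_m=\cosh^2u$, and so does (6). Convexity of $t\mapsto t^{2m}$ gives $\cosh^{2m}u\le\cosh(2mu)=c$, which is the inequality in (9). Finally, $1/\gamma_m=1-\tanh^2u\ge1-u^2$. $\square$

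**Remark 1** The designs computed in [1] approximate *D-optimal* designs on the mesh, that is, maximizers of the determinant of the Gram matrix in any fixed basis. Propositions 1 and 2 cover these maximizers too, since the equivalence of the two criteria on $X=X_{2mn}$ now follows as a corollary.

Indeed, let $\nu$ be G-optimal on $X$ and use a $\nu$-orthonormal basis. The Gram matrix $G^\mu$ of any design $\mu$ on $X$ has trace $\int K_n^\nu(x,x)\,d\mu\le N$. By the arithmetic-geometric mean inequality for its eigenvalues, $\det G^\mu\le1=\det G^\nu$, with equality only if $G^\mu=I$. So $\nu$ is D-optimal, and every D-optimal design on $X$ has the same Christoffel polynomial as $\nu$.

## 3 Caratheodory-Tchakaloff reduction of the support

It remains to recover the estimates for compressed, and possibly inexact, designs in [1, (36)-(37)]. The reduction of the support is the classical argument behind the theorems of Caratheodory [3] and Tchakaloff [13], which we include for completeness.

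For a nondegenerate design $\mu$, let $L_n^\mu:C(K)\to\mathbb{P}_n^d(K)$ be the weighted Least Squares operator, that is, the $\mu$-orthogonal projection. Let $\|L_n^\mu\|$ be its uniform operator norm.

**Proposition 3** *Under the assumptions of Proposition 1, let $w$ be a nondegenerate design on $X_{2mn}$ with G-efficiency $\theta$ on that set (by Proposition 1, $\theta=1$ is attainable).*

*Then there is a design $\hat w$, supported on at most $N_{2n}$ points of $\mathrm{supp}(w)$, such that*

$$\mathrm{G}_{\mathrm{eff}}(\hat w)=\mathrm{G}_{\mathrm{eff}}(w)\ge\frac{\theta}{\gamma_m}\ge\frac{\theta}{c^{1/m}}\ ,\qquad\|L_n^{\hat w}\|\le\sqrt{\frac{\gamma_mN}{\theta}}\ . \tag{11}$$

**Proof.** Among the designs on $\mathrm{supp}(w)$ having the same moments as $w$ up to degree $2n$, choose $\hat w$ with the fewest support points $x_i$, and call its weights $\hat w_i>0$.

If there were more than $N_{2n}$ such points, some nonzero real vector $h$ would satisfy $\sum_i h_i\,q(x_i)=0$ for all $q\in\mathbb{P}_{2n}^d(K)$. Taking $q=1$ shows that some $h_i$ is positive. With $t=\min\{\hat w_i/h_i:h_i>0\}$, the weights $\hat w_i-th_i$ would define a design with the same moments and a smaller support, which is impossible.

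Since $w$ and $\hat w$ induce the same inner product on $\mathbb{P}_n^d(K)$, their Christoffel polynomials coincide. By Proposition 2 and (2),

$$\|p\|_K^2\le\gamma_m\,\|p\|_{X_{2mn}}^2\le\frac{\gamma_mN}{\theta}\int p^2\,d\hat w\ ,\quad\forall p\in\mathbb{P}_n^d(K)\ ,$$

which gives the efficiency bound. For the operator bound, take $p=L_n^{\hat w}f$ and use $\int p^2\,d\hat w\le\int f^2\,d\hat w\le\|f\|_K^2$. $\square$

## 4 Summary

Near G-optimality of the optimal designs on a polynomial mesh follows from one elementary fact: a dominating measure of mass greater than $N$ has slack at some point, and mixing it with a measure of mass at most $N$ that dominates the remaining points makes it lighter. This proves the main theorem of [1], with its original hypotheses and constant, without passing through D-optimality. A Chebyshev polynomial in place of a power gives the rate $1/m^2$ for every mesh, and the classical compression to $N_{2n}$ points preserves these estimates.
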